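# PRIMAL-DUAL INTERIOR METHODS THAT FIND STRICT LOCAL MINIMIZERS OF RANDOMLY TILTED NONCONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual method of Forsgren and Gill is designed to reach points that satisfy second-order necessary conditions. We show that if the objective contains an unknown Gaussian linear term of standard deviation $\sigma$, then a randomized variant reaches a point that satisfies second-order *sufficient* conditions, at a cost that depends on the accuracy $\epsilon$ only through an additive term of order $\log\log(1/\epsilon)$. We assume that three derivatives are bounded, that the inequalities define a bounded region and satisfy a uniform Mangasarian–Fromovitz condition, and that an interior point is given.

For a fixed penalty-barrier parameter $\mu$, a strict local minimizer of the merit function is found with probability at least $1-\delta$. Apart from the additive term, the number of iterations is polynomial in the dimensions, the problem constants, $1/\mu$, $1/\sigma$, and $1/\delta$. If, in addition, the given point is feasible and a uniform linear independence condition holds, the method finds a strict local minimizer of the constrained problem itself. The polynomial then has degree of order $\log p/\log\log p$ when the number $p$ of inequalities is large.

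**Key words.** nonlinear programming, primal-dual methods, interior methods, second-order sufficient conditions, smoothed analysis

**AMS subject classifications.** 49M37, 65K05, 68Q25, 90C30

## 1. Introduction.

We study second-derivative interior methods for the problem

$$
\text{NP}\qquad
\begin{aligned}
&\underset{x\in\mathbb R^n}{\text{minimize}} && f(x)=f_0(x)-a^Tx\\
&\text{subject to} && c_i(x)=0,\quad i\in\mathcal E,\\
& && c_i(x)\ge 0,\quad i\in\mathcal I.
\end{aligned}
$$

There are $m$ constraints, of which $p$ are inequalities, and no function is assumed convex. The *tilt* $a$ has independent normal entries with mean zero and standard deviation $\sigma\le1$. A method may evaluate $f$ and its derivatives, but is not told $a$. This is a model of smoothed analysis in the sense of Spielman and Teng [17], in which only the linear part of the objective is perturbed.

Forsgren and Gill [8] showed that the primal-dual direction is a modified Newton direction for an augmented penalty-barrier function, and constructed sufficient directions of descent and negative curvature. Their analysis is aimed at limit points that satisfy the second-order necessary conditions for a fixed parameter $\mu$. Gertz and Gill [9] analyze a trust-region counterpart. Such points need not be minimizers. Moreover, Gould and Toint [12] show that even strict minimizers of the barrier function can converge to a point that is not a minimizer of the constrained problem.

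Later quantitative results are of two kinds. Global results bound the work needed to satisfy necessary conditions within a tolerance $\epsilon$ by a power of $1/\epsilon$. For example, Hinder and Ye [15] obtain the exponent $7/4$ for Fritz John points; for other bounds of this kind, see [4, 14, 20]. Local results, such as that of Gould, Orban, Sartenaer, and Toint [11], give superlinear convergence near a nondegenerate solution, but do not bound the time needed to get there. The two can be combined if good conditioning of all minimizers is assumed, as in the strict-saddle analysis of Goyens and Royer [13].

Without such an assumption there are obstacles, even for quadratic programs. Locating a local minimizer is NP-hard (Ahmadi and Zhang [1]), and computing a KKT point to high accuracy is CLS-complete (Fearnley et al. [6]).

We show that a small random tilt changes this picture. Let $\Lambda$ bound the dimensions, the problem constants, $1/\sigma$, and $1/\delta$. Each of the following holds with probability at least $1-\delta$.

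- Suppose that the problem is bounded and smooth, with a given interior point and uniformly regular inequalities (Assumptions 1 and 2). For fixed $\mu$, a *strict local minimizer* of the Forsgren–Gill merit function is located within distance $\epsilon$ in $(\Lambda/\mu)^C+C\log\log(1/\epsilon)$ iterations (Theorem 4.1). No constraint qualification is needed for the equalities.
- Suppose also that the given point is feasible and that nearly active gradients are uniformly independent (Assumption 3). A *strict local minimizer of NP*, with strict complementarity and a positive-definite reduced Hessian, is located within distance $\epsilon$ in $\Lambda^{C\ell}+C\log\log(1/\epsilon)$ iterations, where $\ell\le1+\ln p/\ln(2+\log_3p)$ (Theorem 4.5).

Here $C$ is an absolute constant and $\epsilon\le1/10$. The second bound is polynomial for a bounded number of inequalities and any number of equalities, and is quasi-polynomial in general. To our knowledge, these are the first bounds of this form for general nonconvex programs that assume nothing about curvature or strict complementarity at stationary points. They concern the tilted problem and are not worst-case bounds.

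The method moves the tilt along a random walk that ends at the true objective, and restarts each minimization from the best point found so far. The key estimate, Lemma 3.3, shows that the resulting approximate minimizers move slowly on average.

Several earlier ideas are related to this argument. The stability of a *global* minimizer under random linear perturbation is used by Beier and Vöcking [2] and by Suggala and Netrapalli [19]. Devroye, Lugosi, and Neu [3] use random-walk perturbations in online learning. Spielman and Teng [16] bound complementarity margins for perturbed linear programs. The comparison of a count of patterns with a rank, used in section 4.3, is in the spirit of Etscheid and Röglin [5].

Section 2 gives the assumptions and the required facts about the primal-dual equations. Section 3 defines the method and proves the stability estimate. The two theorems are proved in section 4, and their limitations are discussed in section 5.

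## 2. Background.

### 2.1. Nomenclature.

Norms are Euclidean or induced by the Euclidean norm. The gradient of $f$ is $g$, the Jacobian of $c$ is $J$, and $H(x,\lambda)$ is the Hessian with respect to $x$ of $f-\lambda^Tc$. An index set used as a subscript selects rows. The least eigenvalue of a symmetric matrix $A$ is $\eta_{\min}(A)$, and a superscript $+$ denotes a pseudoinverse. The strict interior is $X=\{x : c_i(x)>0,\ i\in\mathcal I\}$.

Given $\delta\in(0,1)$ and the constant $L$ of section 2.2, fix an integer

$$
\Lambda\ge\max\{10,\,n,\,m,\,L,\,1/\sigma,\,1/\delta\}.
$$

We write $\alpha\lesssim\alpha'$ if $\alpha\le\Lambda^C\alpha'$ for an absolute constant $C$. From now on, $O(\alpha)$ denotes a quantity whose norm is $\lesssim\alpha$. We set $\theta=\Lambda^{-\gamma}$, where $\gamma$ is a sufficiently large absolute integer. The constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on $\gamma$.

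An *iteration* comprises one evaluation of $f$, $c$, and their first two derivatives, and the solution of one primal-dual system or one symmetric eigenvalue problem. Arithmetic is exact, and ties are broken by a fixed measurable rule.

### 2.2. Assumptions.

Let $L\ge2$. The first two assumptions hold throughout.

ASSUMPTION 1. *The set $X$ lies in the ball $\|x\|\le L$. The functions $f_0$ and $c_i$ are three times continuously differentiable. Their values and first three derivatives have norm at most $L$ for $\|x\|\le L+1$. A point $\bar x$ is given with $c_i(\bar x)\ge1/L$ for all $i\in\mathcal I$.*

ASSUMPTION 2. *For each $x\in X$ there is a vector $u$ with $\|u\|\le1$ such that $\nabla c_i(x)^Tu\ge1/L$ for every $i\in\mathcal I$ with $c_i(x)\le1/L$.*

Assumption 2 holds, for example, when the inequalities are bounds on variables and slacks. The next assumption is used only in sections 4.2–4.4.

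ASSUMPTION 3. *The given point satisfies $c_{\mathcal E}(\bar x)=0$. If $x\in X$ and $\|c_{\mathcal E}(x)\|\le1/L$, then $\|J_{\mathcal S}(x)^Tq\|\ge\|q\|/L$ for all $q$, where $\mathcal S=\mathcal E\cup\{i\in\mathcal I: c_i(x)\le1/L\}$.*

### 2.3. The merit function and the primal-dual equations.

For $0<\mu\le1$ and any tilt $b$, the penalty-barrier function of Fiacco and McCormick [7] is

$$
M(x;b)=f_0(x)-b^Tx+\frac1{2\mu}\|c_{\mathcal E}(x)\|^2-\mu\sum_{i\in\mathcal I}\ln c_i(x).
$$

Put $\pi_i(x)=-c_i(x)/\mu$ for $i\in\mathcal E$ and $\pi_i(x)=\mu/c_i(x)$ for $i\in\mathcal I$. Then $\nabla M(x;b)=\nabla f_0(x)-b-J(x)^T\pi(x)$, and

$$
\nabla^2M(x)=H(x,\pi(x))+\frac1\mu J_{\mathcal E}^TJ_{\mathcal E}+\sum_{i\in\mathcal I}\frac{\mu}{c_i^2}\nabla c_i\nabla c_i^T. \tag{2.1}
$$

This Hessian does not depend on $b$. For $\nu>0$, the merit function of [8] is

$$
M^{\mu,\nu}(x,\lambda)=M(x;a)+\frac{\nu}{2\mu}\sum_{i\in\mathcal E}(c_i+\mu\lambda_i)^2+\nu\mu\sum_{i\in\mathcal I}\Big(\frac{c_i\lambda_i}{\mu}-1-\ln\frac{c_i\lambda_i}{\mu}\Big).
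$$

It is defined at *interior* pairs $v=(x,\lambda)$, meaning those with $x\in X$ and $\lambda_{\mathcal I}>0$. Its stationary points are the interior zeros of

$$
F^\mu(v)=\Big(g-J^T\lambda;\ \ (c_i+\mu\lambda_i)_{i\in\mathcal E};\ \ (c_i\lambda_i-\mu)_{i\in\mathcal I}\Big).
$$

The *primal-dual equations* are the Newton equations for $F^\mu=0$.

We use the following consequence of [8, Theorem 3.2 and Lemma 4.1]. At an interior zero $(x,\lambda)$ of $F^\mu$, the Hessian of $M^{\mu,\nu}$ is positive definite if and only if $\nabla^2M(x)$ is positive definite.

The first lemma is a quantitative form of the usual local analysis (cf. [11]).

LEMMA 2.1. *Let $P\ge\Lambda$, $0<\epsilon_0\le P^{-20}$, and $\epsilon_{k+1}=\epsilon_k^{3/2}$. Let $\mu_k\in(0,1]$ satisfy $|\mu_{k+1}-\mu_k|\le2\epsilon_k$. Suppose that $v_0=(x_0,\lambda_0)$ satisfies*

$$
x_0\in X,\qquad \|\lambda_0\|\le P,\qquad \|F^{\mu_0}(v_0)\|\le\epsilon_0,\qquad \|(F^{\mu_0})'(v_0)^{-1}\|\le P.
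$$

*Obtain $v_{k+1}$ from $v_k$ by a full Newton step for $F^{\mu_{k+1}}$. Then the steps are well defined, and*

$$
\|F^{\mu_k}(v_k)\|\le\epsilon_k,\qquad \|v_{k+1}-v_k\|\le P^3\epsilon_k. \tag{2.2}
$$

*In particular, $\|v_k-v_0\|\le2P^3\epsilon_0$, and $v_k$ has a limit $v^*$ with*

$$
\|v_k-v^*\|\le\exp\big(-(3/2)^k\big). \tag{2.3}
$$

*Proof.* On the unit ball about $v_0$, Assumption 1 shows that $(F^\mu)'$ is Lipschitz in $v$ with constant $P^4$ and in $\mu$ with constant $1$. On the same ball, $F^\mu$ is Lipschitz in $\mu$ with constant $2P$. Also $\sum_{j\ge k}\epsilon_j\le2\epsilon_k$.

Assume the residual bound at $k$ and the step bounds before $k$. Then $(F^{\mu_{k+1}})'(v_k)$ differs from $(F^{\mu_0})'(v_0)$ by at most $2P^7\epsilon_0+4\epsilon_0\le1/(2P)$, so its inverse has norm at most $2P$. The step has norm at most $2P(1+4P)\epsilon_k\le P^3\epsilon_k$. The new residual is at most $P^{10}\epsilon_k^2\le\epsilon_{k+1}$. This proves (2.2).

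Summing the steps gives $\|v_k-v^*\|\le2P^3\epsilon_k\le\epsilon_k^{1/2}$, which implies (2.3). □

### 2.4. Generic nondegeneracy.

Spingarn and Rockafellar [18] show that the sufficient conditions hold at the minimizers of almost every suitably perturbed problem. This does not give a useful bound on the constant $P$ of Lemma 2.1.

For example, let $x=(u,z)\in[-1,1]^q\times[-2,2]$ with $q\ge2$, and let

$$
f_0(u,z)=\tfrac13z^3-zS(u)-2\|u\|^2,\qquad S(u)=\sum_{i=1}^q2^{-i}u_i.
$$

For *every* tilt with entries in $[-\frac12,\frac12]$, some vertex $u$ satisfies $0<S(u)+a_{q+1}\le2^{1-q}$. With $z=(S(u)+a_{q+1})^{1/2}$, this gives a strict local minimizer whose reduced Hessian $2z$ is exponentially small in $q$.

Thus one cannot prove that all minimizers are well conditioned. The analysis must concern the particular minimizer that the method selects.

## 3. A randomized continuation method.

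### 3.1. The inner iteration.

We need a monotone method that finds an approximate second-order point of $M(\cdot\,;b)$ in polynomially many steps. A conservative modified Newton method is enough. Its steps are scaled by the smallest slack, as in Hinder and Ye [15]. For a tolerance $\epsilon_0\in(0,1]$, define

$$
r(x)=\frac{\min\{1,\min_{i\in\mathcal I}c_i(x)\}}{2L},\qquad \Gamma=\frac{\Lambda^4}{\mu},\qquad r_0=\frac{\mu^2}{\Lambda^7},\qquad \zeta=\epsilon_0r_0^2.
$$

ALGORITHM 3.1. *Inner iteration for the tilt $b$.* Repeat the following, with $r=r(x)$ and all derivatives evaluated at the current $x$.

1. If $r\|\nabla M\|>\zeta$, solve $(\nabla^2M+2\Gamma r^{-2}I)\Delta x=-\nabla M$ and set $x\leftarrow x+\Delta x$.
2. Otherwise, if $r^2\eta_{\min}(\nabla^2M)<-\zeta$, choose an associated unit eigenvector $d$ with $\nabla M^Td\le0$ and set $x\leftarrow x+(\zeta r/\Gamma)d$.
3. Otherwise, stop.

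The direction in step 1 is the $x$-part of the solution of the primal-dual equations at $\lambda=\pi(x)$, with a multiple of the identity added to $H$.

LEMMA 3.1. *Let $\|b\|\le2\Lambda^2$ and $\Delta=M(\bar x;b)-\inf_XM(\cdot\,;b)$. Then $\Delta\le\Gamma$. Start Algorithm 3.1 at a point of $X$ whose value is at most $M(\bar x;b)$. The iterates remain in $X$, the value decreases at every step, and after at most $6\Gamma^3/\zeta^3$ steps the algorithm stops at a point satisfying*

$$
r(x)\ge r_0,\qquad \|\nabla M(x;b)\|\le\epsilon_0,\qquad \eta_{\min}(\nabla^2M(x))\ge-\epsilon_0. \tag{3.1}
$$

*If $c_{\mathcal E}(\bar x)=0$, then $\Delta\le\Lambda^4$ and the final point satisfies $\|c_{\mathcal E}(x)\|^2\le2\mu\Lambda^4$.*

*Proof.* In passing from $\bar x$ to any point of $X$, the terms of $M$ other than the penalty decrease by at most $2L+4\Lambda^2L+2m\ln L\le5\Lambda^3$. The penalty at $\bar x$ is at most $\Lambda^3/(2\mu)$. This gives both bounds on $\Delta$. Once monotonicity is known, it also gives the bound on $c_{\mathcal E}$.

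On the ball of radius $r=r(x)$ about $x$, each inequality function is at least $c_i(x)/2\ge Lr$. Hence this ball lies in $X$. For $j=1,2,3$, differentiation shows that on the ball

$$
\|\nabla^jM\|\le3\Lambda^2+4\Lambda^3/\mu+6\Lambda r^{-j}\le\Gamma r^{-j}. \tag{3.2}
$$

The matrix in step 1 therefore has eigenvalues in $[\Gamma r^{-2},3\Gamma r^{-2}]$, and $\|\Delta x\|\le r$. The change in $M$ is at most

$$
\nabla M^T\Delta x+\tfrac12\Gamma r^{-2}\|\Delta x\|^2\le\tfrac12\nabla M^T\Delta x\le-\frac{\zeta^2}{6\Gamma}.
$$

In step 2 the change is at most $-\zeta^3/(2\Gamma^2)+\zeta^3/(6\Gamma^2)$. Thus each step reduces $M$ by at least $\zeta^3/(6\Gamma^2)$, which bounds the number of steps.

Consider the final point. If all inequality functions exceed $1/L$, then $r\ge1/(2L^2)\ge r_0$. Otherwise the smallest equals $2Lr$, and the vector of Assumption 2 satisfies

$$
u^T\nabla M\le\Gamma-\frac{\mu}{2L^2r}.
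$$

Hence $\zeta\ge r\|\nabla M\|\ge\mu/(2L^2)-\Gamma r$. Since $\zeta\le\mu/(4L^2)$, we obtain $r\ge\mu/(4L^2\Gamma)\ge r_0$. The stopping tests now give (3.1). □

### 3.2. The outer iteration.

The outer iteration has a step size $h$. In both applications $h$ is a positive integer power of $\theta$, so that $T=\Lambda^{-10}h^{-2}$ is an integer.

ALGORITHM 3.2. *Randomized primal-dual method.*

1. Draw a random walk $W_0=0,W_1,\dots,W_{3T}$ with independent $N(0,h^2I)$ increments. Independently, draw $\tau$ uniformly from $\{T+1,\dots,2T\}$.
2. For $t=0,1,\dots,\tau$, let $b_t=a+W_t-W_\tau$. Among $\bar x,y_0,\dots,y_{t-1}$, select a point with the least value of $M(\cdot\,;b_t)$. Apply Algorithm 3.1 from that point with the tilt $b_t$, and call the result $y_t$.
3. Set $v_0=(y_\tau,\pi(y_\tau))$ and $\mu_0=\mu$. Take full primal-dual steps as in Lemma 2.1.

The method does not need to know $a$, because $f_0(x)-b_t^Tx=f(x)-(W_t-W_\tau)^Tx$. The selection in step 2 uses only stored function values. The last tilt is $b_\tau=a$.

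### 3.3. Stability of the continuation.

Both the problem and the run of the algorithm are functions of $(b_0,W,\tau)$, since $b_t=b_0+W_t$ and $a=b_0+W_\tau$. The next lemma allows us to treat these three quantities as independent.

LEMMA 3.2. *The distribution of $(b_0,W,\tau)$ is within total variation distance $\Lambda^{-3}$ of the distribution in which $b_0$ is $N(0,\sigma^2I)$ and independent of $(W,\tau)$. Under the latter distribution, each of the events $\|b_0\|>\Lambda^2$ and $\max_t\|W_t\|>1$ has probability at most $\Lambda^{-3}$.*

*Proof.* Given $(W,\tau)$, the vector $b_0$ is $N(-W_\tau,\sigma^2I)$. Its distance from $N(0,\sigma^2I)$ is at most $\|W_\tau\|/(2\sigma)$. The first assertion follows because $\mathbb E\|W_\tau\|^2\le2nTh^2\le2\Lambda^{-9}$.

The other two bounds follow from Markov's inequality with $\mathbb E\|b_0\|^2\le\Lambda$, and from Doob's maximal inequality with $\mathbb E\|W_{3T}\|^2\le3\Lambda^{-9}$. □

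Accordingly, in the proofs we *fix $b_0$ with $\|b_0\|\le\Lambda^2$* and take probabilities over $W$ and $\tau$. This adds at most $2\Lambda^{-3}$ to the probability of failure.

For the analysis, we define $y_t$ for all $0\le t\le3T$ by step 2, except that Algorithm 3.1 is skipped whenever $\|W_t\|>1$. If $\max_t\|W_t\|\le1$, these points agree with those of the algorithm up to time $\tau$, and Lemma 3.1 applies to all of them. In every case, $y_t$ is a function of $W_0,\dots,W_t$, and

$$
M(y_t;b_t)\le M(y;b_t)\quad\text{for all } y\in\{\bar x,y_0,\dots,y_{t-1}\}. \tag{3.3}
$$

The following estimate is the basis of both theorems. It needs no optimality property other than (3.3).

LEMMA 3.3. *Let $\Delta=M(\bar x;b_0)-\inf_XM(\cdot\,;b_0)$. For every integer $N$ with $1\le N\le T$, and $s=h\sqrt N$,*

$$
\mathbb E\|y_\tau-y_{\tau-N}\|\le6(\Delta+1)\Lambda^{10}s.
$$

*Proof.* Let $V_t=M(y_t;b_t)$. By (3.3) and Assumption 1,

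$$
M(\bar x;b_0)-\Delta-L\|W_t\|\le V_t\le M(\bar x;b_0)+L\|W_t\|.
$$

Hence $e_t=\mathbb EV_t$ is finite, and $e_0-e_{3T}\le\Delta+1$.

For $t\ge N$, define the gain $G_t=M(y_{t-N};b_t)-V_t$. It is nonnegative by (3.3). We have

$$
M(y_{t-N};b_t)=V_{t-N}-(W_t-W_{t-N})^Ty_{t-N},
$$

and the last term has mean zero. Thus $\mathbb EG_t=e_{t-N}-e_t$. The same identity with $N=1$ shows that $e_t$ is nonincreasing.

Now let $T<t\le2T$, $d=y_t-y_{t-N}$, and $w=W_{t+N}-W_t$. Applying (3.3) at time $t+N$ to the point $y_{t-N}$ gives

$$
G_{t+N}\ge M(y_t;b_{t+N})-M(y_{t-N};b_{t+N})=-G_t-w^Td.
$$

Consequently $G_t+G_{t+N}\ge\max\{0,-w^Td\}$. The vector $w$ is $N(0,s^2I)$ and independent of $d$. Taking expectations gives

$$
\frac{s}{\sqrt{2\pi}}\,\mathbb E\|y_t-y_{t-N}\|\le e_{t-N}-e_{t+N}.
$$

When the right-hand side is summed over $T<t\le2T$, each difference $e_j-e_{j+1}$ is counted at most $2N$ times. Therefore

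$$
\mathbb E\|y_\tau-y_{\tau-N}\|\le\frac{2\sqrt{2\pi}\,N(\Delta+1)}{Ts}.
$$

Since $N/T=\Lambda^{10}s^2$, the result follows. □

## 4. Convergence to a strict local minimizer.

Lemma 3.3 shows that a fresh random change in the tilt is usually absorbed by a comparably small change in $x$. We show that this is unlikely at a degenerate point.

We repeatedly use one observation. Conditional on $\tau$ and $W_0,\dots,W_{\tau-N}$, the point $y_{\tau-N}$ is fixed, while $W_\tau-W_{\tau-N}$ is $N(0,Nh^2I)$.

### 4.1. A fixed penalty-barrier parameter.

THEOREM 4.1. *Let Assumptions 1 and 2 hold, let $0<\mu\le1$, and choose $\Lambda$ so that also $\Lambda\ge1/\mu$. Run Algorithm 3.2 with $h=\theta$, $\epsilon_0=\theta^2$, and $\mu_k=\mu$ for all $k$. With probability at least $1-\delta$ over $a$ and the random choices of the algorithm, the following hold.*

(i) *Step 2 takes at most $\Lambda^C$ iterations in total, where $C$ is an absolute constant.*

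(ii) *The pairs $v_k$ are interior and satisfy $\|v_k-v^*\|\le\exp(-(3/2)^k)$ for an interior pair $v^*$.*

(iii) *For every $\nu>0$, the pair $v^*$ is a strict local minimizer of $M^{\mu,\nu}$ with a positive-definite Hessian.*

*Proof.* Assume that $\max_t\|W_t\|\le1$. There are at most $2T+1$ calls of Algorithm 3.1, so Lemma 3.1 gives (i).

Put $x=y_{\tau-1}$, $x'=y_\tau$, and $w=W_\tau-W_{\tau-1}$. We have $\Delta\le\Lambda^5$. By Lemma 3.3 and Markov's inequality, $\|x'-x\|\le\Lambda^{19}\theta$ except with probability $\Lambda^{-3}$.

Since $r(x)\ge r_0\ge\Lambda^{-9}$, the bound (3.2) shows that the third derivative of $M$ is $O(1)$ on a ball of radius $\Lambda^{-9}$ about $x$. This ball contains $x'$. Subtracting the gradient conditions (3.1) at the two points gives

$$
w=\nabla^2M(x)(x'-x)+O(\theta^2).
$$

Let $\kappa=\eta_{\min}(\nabla^2M(x))$, with unit eigenvector $u$. Then $|u^Tw|\lesssim|\kappa|\theta+\theta^2$. Conditional on the past, $u^Tw$ is $N(0,\theta^2)$, so $|u^Tw|\ge\Lambda^{-3}\theta$ except with probability $\Lambda^{-3}$. It follows that $|\kappa|\gtrsim1$. As $\kappa\ge-\theta^2$ by (3.1), we conclude that $\kappa\gtrsim1$. Hence $\eta_{\min}(\nabla^2M)\gtrsim1$ at all points within $O(\theta)$ of $x$.

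At $v_0=(x',\pi(x'))$, the residual of $F^\mu$ is at most $\epsilon_0$, and the multipliers and the Jacobian are $O(1)$. The trailing block of the Jacobian is diagonal with entries $\mu$ or $c_i(x')$, all of which are $\gtrsim1$. Its Schur complement is $\nabla^2M(x')$. The inverse Jacobian is therefore $O(1)$, and Lemma 2.1 applies with some $P\lesssim1$.

All the $v_k$ and their limit lie within $O(\theta^2)$ of $v_0$. They are interior, because $c_i(x')\gtrsim1$ and $\pi_i(x')\gtrsim1$ for $i\in\mathcal I$. The limit $v^*=(x^*,\lambda^*)$ satisfies $F^\mu(v^*)=0$ and $\nabla^2M(x^*)\succ0$. Section 2.3 now gives (iii). The total probability of failure is at most $5\Lambda^{-3}\le\delta$. □

### 4.2. Linearization of the optimality conditions.

Theorem 4.1 does not give a minimizer of NP, because a constraint and its multiplier may both be small. We remove such constraints in stages, by applying Lemma 3.3 at several time scales.

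From now on Assumption 3 holds. We no longer require $\Lambda\ge1/\mu$, and the hidden constants are independent of $\mu$. Note that $p\ge1$, since $X$ is bounded. Let $\beta=2+\log_3p$, and let $\ell$ be the least integer with $\beta^\ell>p$. Then $1\le\ell\le p$. We choose

$$
h=\theta^{2\ell+2},\qquad \epsilon_0=h^{40},\qquad \mu=2\epsilon_0,\qquad \mu_k=2\epsilon_k. \tag{4.1}
$$

Write $x'=y_\tau$ and $\lambda'=\pi(x')$. For $0\le l\le\ell+1$, define

$$
\rho_l=\theta^{2l+1},\qquad k_l=\#\{i\in\mathcal I:\ \max\{c_i(x'),\lambda_i'\}\le\rho_l\}.
$$

For each *level* $l\in\{0,\dots,\ell\}$, we use the notation

$$
s=\theta\rho_l,\qquad N=(s/h)^2,\qquad x=y_{\tau-N},\qquad \lambda=\pi(x),\qquad w=W_\tau-W_{\tau-N}.
$$

We abbreviate $H(x,\lambda)$ and $J(x)$ to $H$ and $J$. The number $N$ is an integer in $[1,T]$. Moreover $\rho_{l+1}=\theta s$, $s^2\le\rho_{l+1}$, and $\mu\le\rho_{l+1}^2$.

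Call the level *calm* if

$$
\max_t\|W_t\|\le1,\qquad \|w\|\le\Lambda^2s,\qquad \|x'-x\|\le\Lambda^{18}s. \tag{4.2}
$$

Each of the last two conditions fails with probability at most $\Lambda^{-3}$. This follows from Markov's inequality and Lemma 3.3 with $\Delta\le\Lambda^4$.

The *undecided* constraints at the level form the set

$$
\mathcal U=\{i\in\mathcal I:\ \max\{c_i(x),\lambda_i\}\le\rho_l/2\}.
$$

For a partition $(\mathcal A,\mathcal N,\mathcal D)$ of $\mathcal I$, put $\mathcal B=\mathcal E\cup\mathcal A$ and $\mathcal C=\mathcal B\cup\mathcal D$. The partition is *admissible* if

- $\mathcal A$ contains every $i\in\mathcal I$ with $\lambda_i>\rho_l/2$;
- $\mathcal N$ contains every $i\in\mathcal I$ with $c_i(x)>\rho_l/2$; and
- $J_{\mathcal C}$ has full row rank.

The admissible partitions are determined by $x$, and there are at most $3^{|\mathcal U|}$ of them.

The *observed* partition is defined by

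$$
\mathcal A=\{i\in\mathcal I:\lambda_i'>\rho_{l+1}\},\qquad \mathcal N=\{i\in\mathcal I:c_i(x')>\rho_{l+1}\},
$$

with $\mathcal D$ containing the remaining indices. The sets $\mathcal A$ and $\mathcal N$ are disjoint because $c_i(x')\lambda_i'=\mu$. Clearly $|\mathcal D|=k_{l+1}$.

LEMMA 4.2. *Suppose that level $l$ is calm. Then $\lambda=O(1)$, $\lambda'-\lambda=O(s)$, and $|\mathcal U|\le k_l$. The observed partition is admissible, with $\|J_{\mathcal C}^+\|\le L$, and*

$$
w=w_0+Hz-J_{\mathcal B}^T\lambda_{\mathcal B}'+O(\theta s). \tag{4.3}
$$

*Here $w_0=J^T\lambda-HJ_{\mathcal C}^+c_{\mathcal C}(x)$, and $z$ is the orthogonal projection of $x'-x$ onto the null space of $J_{\mathcal C}$.*

*Proof.* By Lemma 3.1, $\|c_{\mathcal E}\|\le1/L$ at both $x$ and $x'$, so Assumption 3 applies at both points. By (3.1), $J^T\lambda=O(1)$. An inequality with $c_i(x)>1/L$ has $\lambda_i\le\mu L$. Assumption 3 bounds the remaining multipliers, so $\lambda=O(1)$. In the same way, $\lambda'=O(1)$.

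Subtracting the gradient conditions at the two points gives

$$
w=\nabla f_0(x')-\nabla f_0(x)-J(x')^T\lambda'+J^T\lambda+O(\mu).
$$

With (4.2), this yields $J^T(\lambda'-\lambda)=O(s)$. If $i\in\mathcal I$ and $c_i(x)>1/L$, then $c_i(x')>1/(2L)$, and both $\lambda_i$ and $\lambda_i'$ are $O(\mu)$. Assumption 3 now gives $\lambda'-\lambda=O(s)$. Taylor expansion of the same identity then shows that

$$
w=H(x'-x)-J^T(\lambda'-\lambda)+O(s^2). \tag{4.4}
$$

Between $x$ and $x'$, every constraint value and multiplier changes by $O(\theta\rho_l)$, which is less than $\rho_l/4$. This proves that $|\mathcal U|\le k_l$ and that the observed partition meets the first two conditions for admissibility.

For this partition, $c_i(x')\le\rho_{l+1}$ for $i\in\mathcal A\cup\mathcal D$, and $\lambda_i'\le\rho_{l+1}$ for $i\in\mathcal N\cup\mathcal D$. Also $c_{\mathcal E}(x')=-\mu\lambda'_{\mathcal E}=O(\mu)$. In particular, $c_i(x)\le1/L$ for $i\in\mathcal A\cup\mathcal D$. Assumption 3 shows that $J_{\mathcal C}$ has full row rank and $\|J_{\mathcal C}^+\|\le L$.

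Expanding the constraints gives $J_{\mathcal C}(x'-x)=-c_{\mathcal C}(x)+O(\theta s)$. Therefore

$$
x'-x=z-J_{\mathcal C}^+c_{\mathcal C}(x)+O(\theta s),\qquad J^T\lambda'=J_{\mathcal B}^T\lambda_{\mathcal B}'+O(\theta s).
$$

Substitution in (4.4) proves (4.3). □

### 4.3. Strict complementarity and positive curvature.

Each nearly degenerate constraint removes one dimension from the right-hand side of (4.3). The next lemma exploits this loss.

LEMMA 4.3. *For $0\le l<\ell$, the probability that level $l$ is calm and $k_{l+1}>k_l/\beta$ is at most $\Lambda^{-3}$.*

*Proof.* Condition on $\tau$ and $W_0,\dots,W_{\tau-N}$. Each admissible partition then determines a fixed affine subspace

$$
w_0+H\,\mathrm{null}(J_{\mathcal C})+\mathrm{range}(J_{\mathcal B}^T).
$$

Its dimension is at most $(n-|\mathcal C|)+|\mathcal B|=n-|\mathcal D|$.

If the event in the lemma occurs, Lemma 4.2 shows that the observed partition is admissible and has $|\mathcal D|\ge\max\{1,|\mathcal U|/\beta\}$. It also shows that $w$ is within distance $\Lambda^C\theta s$ of the associated subspace, for an absolute constant $C$.

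Fix any admissible partition with $j=|\mathcal D|\ge\max\{1,|\mathcal U|/\beta\}$. The distance condition confines each of $j$ independent $N(0,s^2)$ coordinates of $w$ to an interval of length $2\Lambda^C\theta s$. Its probability is therefore at most

$$
(\Lambda^C\theta)^j\le3^{-|\mathcal U|}\,(3^\beta\Lambda^C\theta)^j\le3^{-|\mathcal U|}\Lambda^{-3}.
$$

The last inequality holds for large $\gamma$ because $3^\beta=9p\le9\Lambda$. Summing over at most $3^{|\mathcal U|}$ partitions completes the proof. □

The last level is used to establish positive curvature.

LEMMA 4.4. *Except on an event of probability at most $\Lambda^{-3}$, the following holds at level $\ell$. If the level is calm and $k_\ell=0$, then the observed partition satisfies*

$$
u^THu\ge\theta\|u\|^2\quad\text{whenever } J_{\mathcal B}u=0.
$$

*Proof.* Condition on the past as before. If the level is calm and $k_\ell=0$, then $\mathcal U$ is empty by Lemma 4.2. The observed partition is then the unique admissible one. It is determined by $x$, and $\mathcal C=\mathcal B$. There is nothing to prove if $J_{\mathcal B}$ has a trivial null space.

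Otherwise, let $\kappa$ be the least eigenvalue of the quadratic form $H$ restricted to that null space, and let $u$ be an associated unit eigenvector. Both are determined by $x$. Every $i\in\mathcal N$ has $c_i(x)>\rho_\ell/2$. Hence (2.1) and (3.1) give

$$
\kappa\ge-\epsilon_0-4mL^2\mu/\rho_\ell^2>-\theta.
$$

It remains to exclude $|\kappa|<\theta$. In that case, (4.3) implies

$$
u^T(w-w_0)=\kappa\,u^Tz+O(\theta s)=O(\theta s).
$$

Since $u^Tw$ is $N(0,s^2)$ and $u^Tw_0$ is fixed, this has probability $\lesssim\theta$. For large $\gamma$, the probability is at most $\Lambda^{-3}$. □

### 4.4. The constrained problem.

THEOREM 4.5. *Let Assumptions 1–3 hold, and run Algorithm 3.2 with the parameters (4.1). With probability at least $1-\delta$ over $a$ and the random choices of the algorithm, the following hold.*

(i) *Step 2 takes at most $\Lambda^{C\ell}$ iterations in total, where $C$ is an absolute constant and $\ell\le1+\ln p/\ln(2+\log_3p)$.*

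(ii) *Step 3 solves one primal-dual system for each new value $\mu_k$. The pairs $v_k$ are interior and converge to a pair $v^*=(x^*,\lambda^*)$, with $\|v_k-v^*\|\le\exp(-(3/2)^k)$.*

(iii) *The pair $v^*$ satisfies the KKT conditions of NP with strict complementarity. The active gradients are linearly independent, and $H(x^*,\lambda^*)$ is positive definite on their null space. In particular, $x^*$ is a strict local minimizer of NP.*

*Proof.* The exceptional probabilities in Lemma 3.2, (4.2), and Lemmas 4.3 and 4.4 total at most

$$
\big(3+3(\ell+1)\big)\Lambda^{-3}\le\Lambda^{-1}\le\delta.
$$

Exclude these events. Part (i) follows from Lemma 3.1, since $T$, $\Gamma$, and $1/\zeta$ are bounded by fixed powers of $1/h$.

All levels are calm, so Lemma 4.3 gives $k_\ell\le p/\beta^\ell<1$. Thus $k_\ell=0$, and the conclusion of Lemma 4.4 holds. We use the notation and the observed partition of level $\ell$. Consider the matrix

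$$
K_{\mathcal B}=\begin{pmatrix}H&J_{\mathcal B}^T\\ J_{\mathcal B}&0\end{pmatrix}.
$$

Such a matrix has $n$ positive and $|\mathcal B|$ negative eigenvalues if and only if $J_{\mathcal B}$ has full row rank and $H$ is positive definite on its null space (see Gould [10]). Both properties hold at $(x,\lambda)$.

Solving a system with $K_{\mathcal B}$ by the null-space method uses only $H$, $J_{\mathcal B}^+$, and one application of the inverse reduced Hessian. This gives $\|K_{\mathcal B}^{-1}\|\lesssim1/\theta$. Since $s=h\le\theta^4$, the inertia and this bound persist at all pairs within $O(h)$ of $(x,\lambda)$. By (4.2) and Lemma 4.2, these pairs include $v_0=(x',\lambda')$.

Next we bound the inverse of $(F^\mu)'(v_0)$. Divide the row for $i\in\mathcal A$ by $\lambda_i'$, and the row for $i\in\mathcal N$ by $c_i(x')$. All these divisors exceed $\rho_\ell$, because $k_\ell=0$. The resulting matrix is

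$$
\begin{pmatrix}H&-J_{\mathcal B}^T&-J_{\mathcal N}^T\\ J_{\mathcal B}&0&0\\ 0&0&I\end{pmatrix}+O(\mu/\rho_\ell^2),
$$

with the blocks now evaluated at $v_0$. Its inverse is $O(1/\theta)$. Undoing the scaling gives

$$
\|(F^\mu)'(v_0)^{-1}\|\lesssim\frac1{\theta\rho_\ell}=\frac1h.
$$

We also have $\lambda'=O(1)$ and $\|F^\mu(v_0)\|\le\epsilon_0=h^{40}$. Lemma 2.1 therefore applies with $P=h^{-2}$. It gives the stated rate, and shows that every $v_k$ is within $2h^{34}$ of $v_0$.

It follows that the multipliers indexed by $\mathcal A$ and the constraint values indexed by $\mathcal N$ remain above $\rho_\ell/2$. By (2.2), every product $c_i\lambda_i$ with $i\in\mathcal I$ is at least $\mu_k-\epsilon_k=\epsilon_k>0$ at $v_k$. Both factors are thus positive, which proves (ii).

In the limit, $F^0(v^*)=0$, and the same lower bounds $\rho_\ell/2$ hold. Hence $v^*$ is a strictly complementary KKT pair with active set $\mathcal B$. At $v^*$, the matrix $K_{\mathcal B}$ still has $n$ positive and $|\mathcal B|$ negative eigenvalues. This gives the independence and curvature assertions. These are the second-order sufficient conditions for a strict local minimizer [7]. □

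## 5. Discussion and further research.

Under a random tilt and the assumptions of section 2.2, we have replaced the necessary conditions of [8] by sufficient conditions, and bounded the total number of iterations. Since the tilt may be drawn by the user, Theorem 4.5 also has a backward-error interpretation. For any fixed problem satisfying its assumptions, the method converges with high probability to an exact strict local minimizer of a problem that differs only by a small linear term in the objective.

The bounds are theoretical. The exponents are large, we have not tried to reduce them, and the parameters depend on a known bound $\Lambda$. At moderate accuracy, the bounds cited in section 1 are smaller, and they apply to unperturbed problems.

The probabilistic arguments use Algorithm 3.1 only through its monotonicity and its stopping tests. It may therefore be replaced by any deterministic method that reduces the primal-dual merit function for the current tilt, starts from $(x,\pi(x))$, and meets those tests. Only the count of inner iterations would need to be reconsidered.

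Two questions remain open. First, the bound of Theorem 4.5 is not polynomial when the number of inequalities grows. The loss comes entirely from the $\ell$ levels needed to obtain strict complementarity, and we do not know whether a bounded number of levels suffices. Second, it would be useful to derive the independence condition in Assumption 3 from a random perturbation of the right-hand sides. Lemma 3.3 does not give this, because it compares points that belong to one fixed constraint system.
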